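# Multiple Subclass Aggregation: How Many Centroids Match One Maximin Template?

Claude

*Autonomous unpublished manuscript*

Abstract—**A class of $m$ unit templates with nonnegative pairwise correlations can be represented by its maximin template, whose worst case correlation with the class is $\rho_M$. It can also be partitioned into clusters, each represented by its normalized centroid. We ask how many clusters are needed to do as well as the single maximin template.**

**Suppose that every template must have correlation at least $\rho_M-\varepsilon$ with its nearest centroid, where $0\le\varepsilon\le1/2$. We show that the worst case number of clusters, over all dimensions, is $\Theta(\log\min\{m,1/\varepsilon\})$. In particular, it is $\Theta(\log m)$ when no loss is allowed.**

**If every template must reach $\rho_M$ with the centroid of its own cluster, the worst case number lies between $\frac15\ln m$ and $O(\log m\,(\log\log m)^2)$.**

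**The upper bounds are existence results with large absolute constants. They use the recent solution of the Komlós problem in discrepancy theory.**

Index Terms—**Template matching, correlation, maximin, centroid, clustering, smallest enclosing ball, discrepancy.**

## I. Introduction

A NEAREST neighbor classifier pays for every template that it stores. When a class has many subclasses, such as the fonts in which a letter may be printed, it is useful to replace their templates by a few aggregates. The customary aggregate is the centroid, which favors numerous similar subclasses at the expense of unusual ones. Avi-Itzhak, Van Mieghem, and Rub [2] proposed the maximin template instead. This is the unit vector whose smallest correlation with the subclass templates is as large as possible.

Their paper compares the two aggregates by counting templates. For a letter printed in 17 fonts, it reports that two centroids are needed to match one maximin template [2, Section VII.A]. This suggests the question studied here: how large can that exchange rate be?

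The obvious bound is $m$, with one cluster per subclass. The difficulty in improving it is that the maximin template may use arbitrary weights, whereas a partition uses every subclass exactly once, with equal weights inside each cluster. Moreover, all the subclasses may attain the worst case correlation, so no slack is available. We show that the exchange rate is nevertheless logarithmic.

We know of no published bound on this rate, but several lines of work are close. Lee et al. [9] interpolate between the centroid and the maximin template with a soft margin program, producing one weighted aggregate. Core-sets [3] approximate the center of a smallest enclosing ball by a weighted combination of few points. Our problem reduces to finding principal submatrices of a Gram matrix in which every row sum is at least half the average row sum. Its nearest combinatorial relative is the work of Alon, Krivelevich, and Sudakov [1] on nearly regular induced subgraphs. They point out that the usual deletion argument for finding a large subgraph fails precisely at the ratio one half. We get past this ratio by constructing fractional clusters and rounding them with the theorem of Guo, Fang, and Lu [6], of which [8] gives an elementary proof with a larger constant.

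Section II formulates the problem, and Section III states the result. Section IV proves matching bounds when each template is compared with its nearest centroid. Section V treats the stricter comparison with the centroid of its own cluster. Section VI concludes.

## II. Problem Formulation

Let $S=\{t_1,\dots,t_m\}\subset\mathbf R^n$. The assumptions of [2] are:

- A1. The templates are linearly independent.
- A2. Each template has unit norm.
- A3. All pairwise correlations $t_i\cdot t_j$ are nonnegative.

Our upper bounds use only A2 and A3. The examples for the lower bounds satisfy all three.

The maximin template $t_M$ attains

$$\rho_M=\max_{\|t\|=1}\ \min_i\ t\cdot t_i .$$

A *cluster* is a nonempty set $A$ of indices. Its *centroid template* $t_A$ is $\sum_{i\in A}t_i$ scaled to unit norm. The centroid of all of $S$ has positive correlation with every template, so $\rho_M>0$.

Let $K(S,\varepsilon)$ be the least number of clusters in a partition such that every $i$ satisfies

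$$t_i\cdot t_A\ge\rho_M-\varepsilon\quad\text{for some cluster }A. \tag{1}$$

This is the criterion relevant to nearest neighbor recognition. Let $K^*(S)$ be the least number such that every $i$ satisfies

$$t_i\cdot t_A\ge\rho_M\quad\text{for the cluster }A\text{ containing }i. \tag{2}$$

Let $K(m,\varepsilon)$ and $K^*(m)$ be the maxima over all dimensions and all sets of at most $m$ templates satisfying A2 and A3. Clearly $K(m,0)\le K^*(m)$.

A prime on a vector denotes its transpose. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. All implied constants are absolute.

## III. The Number of Centroid Templates

**Theorem 1 (Main Result):**

*a) For $m\ge2$ and $0\le\varepsilon\le1/2$, with $1/0=\infty$,*

$$c\,\ln\min\{m,1/\varepsilon\}\ \le\ K(m,\varepsilon)\ \le\ C\,\ln\min\{m,1/\varepsilon\}.$$

*b) For $m\ge3$,*

$$\tfrac15\ln m\ <\ K^*(m)\ \le\ C\,\ln m\,(\ln\ln m)^2 .$$

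*The lower bounds remain valid if the clusters are allowed to be arbitrary, possibly overlapping, subsets.*

The upper bound in a) is proved in Section IV.C, the lower bounds in Section IV.D, and the upper bound in b) in Section V.

## IV. Properties of Centroid Clusters

### A. Closed Clusters

The case $\rho_M=1$ is trivial, so let $\rho_M=\cos\omega$ with $0<\omega<\pi/2$. Write

$$t_i=\alpha_it_M+(\sin\omega)\,x_i,\qquad x_i\cdot t_M=0 .$$

Then $\alpha_i\ge\rho_M$ and $\|x_i\|\le1$.

A *portion* is a vector $w$ of nonnegative weights on the indices. A set is identified with its indicator vector. A statement holds *on $w$* if it holds whenever $w_i>0$. A *restriction* of $w$ is obtained by setting some entries to zero. Define

$$|w|=\sum_iw_i,\qquad s(w)=\sum_iw_ix_i,\qquad d(w)=\frac{\|s(w)\|^2}{|w|},$$

and let $\Lambda(w)$ be the largest eigenvalue of $\sum_iw_ix_ix_i'$. We call $|w|$ the *mass* of $w$. The number $d(w)$ is the weighted average of the $x_i\cdot s(w)$. The function $\Lambda$ is monotone in $w$, and $d(w)\le\Lambda(w)\le|w|$.

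**Definition:** A cluster $A$ *serves* the index $i$ if $x_i\cdot s(A)\ge d(A)/2$. It is *closed* if it serves all its members.

**Lemma 1:** *If $A$ serves $i$, then $t_i\cdot t_A\ge\rho_M$.*

**Proof:** Put $\alpha=\sum_{j\in A}\alpha_j\ge\rho_M|A|$ and $b=\sin\omega$. Then

$$\rho_M\Big\|\sum_{j\in A}t_j\Big\|=\rho_M\sqrt{\alpha^2+b^2\|s(A)\|^2}\le\rho_M\alpha+\frac{b^2d(A)}2\le\alpha_i\alpha+b^2x_i\cdot s(A).$$

The last expression equals $t_i\cdot\sum_{j\in A}t_j$. □

The templates with $\|x_i\|<1/2$ are within angle $\omega/2$ of $t_M$, because $\frac12\sin\omega\le\sin(\omega/2)$. So is their centroid. They therefore form one cluster satisfying (2). We set them aside and assume in the upper bound proofs that

$$1/2\le\|x_i\|\le1 .$$

**Lemma 2:** *A nonempty set $R$ with $\Lambda(R)\le\lambda$ contains a closed cluster of size at least $e^{-4\lambda}|R|$.*

**Proof:** Start with $A=R$ and delete unserved members one at a time. Singletons are closed, so the process stops at a closed cluster. If $|A|=k$ and $A$ does not serve $i\in A$, then

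$$\|s(A)-x_i\|^2>(k-1)\,d(A)+1/4 .$$

The deletion raises $d$ by more than $\frac1{4(k-1)}\ge\frac14\ln\frac k{k-1}$. At the end, $\lambda\ge d(A)\ge\frac14\ln(|R|/|A|)$. □

### B. Fractional Clusters and Rounding

Lemma 2 is useful only when $\Lambda$ is bounded. The next lemma separates a part with small $\Lambda$ from the rest. It uses a semidefinite duality familiar from robust mean estimation [4].

**Lemma 3 (Splitting):** *Let $\mu>0$. Every portion $w$ is a sum of two complementary restrictions $w^-$ and $w^+$ such that $\Lambda(w^-)\le\mu$, and such that some positive semidefinite $Y$ with $\operatorname{tr}Y\le|w|/\mu$ satisfies $x_i'Yx_i\ge1$ on $w^+$.*

**Proof:** Maximize $|u|$ subject to $0\le u\le w$ and $\sum_iu_ix_ix_i'\preceq\mu I$. The matrix constraint is strictly feasible, so it has a Lagrange multiplier $Y\succeq0$. An optimal $u$ maximizes $\sum_iu_i(1-x_i'Yx_i)$ over $0\le u\le w$, and

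$$|u|=\mu\operatorname{tr}Y+\sum_iw_i(1-x_i'Yx_i)_+ .$$

Thus $\operatorname{tr}Y\le|w|/\mu$. Also $u_i=w_i$ whenever $x_i'Yx_i<1$. Take $w^-$ to be the restriction to these indices. □

We obtain fractional clusters from a soft margin program similar to that of [9]. Discarding its badly violated constraints corresponds to the ramp loss used for support vector machines [5]. For $\theta>0$ let

$$U(w)=\min_z\Big\{\frac\theta2\|z\|^2+\sum_iw_i(1-x_i\cdot z)_+\Big\}. \tag{3}$$

If $x_i\cdot z\ge1$ on $w$, then $U(w)\le\theta\|z\|^2/2$.

**Lemma 4:** *There are a restriction $F$ of $w$ with $|w|-|F|\le4U(w)$ and a portion $u\le F$ such that*

$$x_i\cdot s(u)\ge\tfrac34\theta\ \text{ on }F,\qquad x_i\cdot s(u)\le\theta\ \text{ on }u. \tag{4}$$

*Moreover, $U(w)\le|u^0|$ for some portion $u^0\le w$ with $\|s(u^0)\|^2\le\theta|u^0|$.*

**Proof:** At the minimizer $z$ of (3), the subgradient condition gives $\theta z=s(u)$ for a portion $u\le w$. Here $u_i=w_i$ if $x_i\cdot z<1$, and $u_i=0$ if $x_i\cdot z>1$. Hence $x_i\cdot s(u)\le\theta$ on $u$, and $U(w)=|u|-\theta\|z\|^2/2$. This proves the last assertion.

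If some index in the support has $x_i\cdot z<3/4$, delete it and minimize again. Evaluating the new objective at the old $z$ shows that $U$ falls by at least $w_i/4$. Since $U\ge0$, the deleted mass is at most $4U(w)$. When no such index remains, (4) holds. □

We will use the following consequence. Suppose that $F$ is a nonempty set and that a subset $A$ of the support of $u$ satisfies

$$|x_i\cdot(s(A)-s(u))|\le\theta/6\quad\text{on }F. \tag{5}$$

Then $x_i\cdot s(A)\ge7\theta/12$ on $F$, and $d(A)\le7\theta/6$. So $A$ is closed and serves all of $F$.

The rounding rests on the following result.

**Komlós bound** [6, Theorem 1.1]: *For any finite family of vectors $b_j$ with Euclidean norms at most one, there are signs for which $\|\sum_j\pm b_j\|_\infty<3\sqrt{2\pi}<8$.*

It follows that for any $p_j\in[0,1]$ there are $\chi_j\in\{0,1\}$ with

$$\Big\|\sum_j(\chi_j-p_j)b_j\Big\|_\infty\le8 . \tag{6}$$

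This is the argument of Lovász, Spencer, and Vesztergombi [10]. For dyadic $p_j$, eliminate the binary digits from last to first by adding $\pm2^{-k}$ to the numbers whose $k$th digit is one. The $k$th digit costs at most $8\cdot2^{-k}$. General $p_j$ follow by a limit.

**Lemma 5 (Rounding):** *Let $B$ be a set with $\Lambda(B)\le\lambda$, and let $w^1+\dots+w^L\le B$ be portions. There are disjoint sets $A_l$, each contained in the support of $w^l$, such that for all $l$ and all $i\in B$,*

$$|x_i\cdot(s(A_l)-s(w^l))|\le16L\sqrt\lambda,\qquad \big||A_l|-|w^l|\big|\le16L .$$

**Proof:** For $j\in B$, let $a_j$ have the coordinates $x_i\cdot x_j/\sqrt\lambda$, $i\in B$, and one further coordinate equal to one. Then $\|a_j\|\le\sqrt2$. Complete $(w_j^1,\dots,w_j^L)$ by one entry to a probability vector $\pi_j$.

For $l=1,\dots,L$ do the following. Write each $\pi_j$ whose $l$th entry $p_j$ is fractional as $p_je_l+(1-p_j)\tilde\pi_j$, where $e_l$ is a coordinate vector and $\tilde\pi_j$ is a probability vector with $l$th entry zero. Apply (6) to the vectors $a_j\otimes(e_l-\tilde\pi_j)$, whose norms are at most two. Replace $\pi_j$ by $e_l$ if $\chi_j=1$, and by $\tilde\pi_j$ otherwise.

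Each stage changes every coordinate of $\sum_ja_j\otimes\pi_j$ by at most 16. Entries of $\pi_j$ equal to zero or one never change. At the end take $A_l=\{j:\pi_j=e_l\}$. □

### C. Proof of the Upper Bound for the Nearest Centroid

Fix a sufficiently large absolute constant $\lambda_0\ge e^{80}$.

**Definition:** A set $B$ is *$(\lambda,N)$-dense* if $|B|\le N$, $\Lambda(B)\le\lambda$, and some $Y\succeq0$ with $\operatorname{tr}Y\le N\lambda^{-2/3}$ satisfies $x_i'Yx_i\ge1$ on $B$.

**Lemma 6:** *For $\lambda\ge\lambda_0$, a $(\lambda,N)$-dense set contains at most two disjoint closed clusters which together serve all but at most $N\lambda^{-1/40}$ of its indices.*

**Proof:** Let $g$ be a centered Gaussian vector with covariance $Y$. Put $\delta=\lambda^{-1/18}$, $\theta=96\sqrt\lambda$, and $B^\pm=\{i\in B:\pm x_i\cdot g\ge\delta\}$. Then $U(B^\pm)\le\theta\|g\|^2/(2\delta^2)$.

Apply Lemma 4 to each of $B^\pm$, and round by Lemma 5 with $L=1$. Condition (5) holds. The number of unserved indices is therefore at most

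$$\#\{i\in B:|x_i\cdot g|<\delta\}+4\theta\|g\|^2/\delta^2 .$$

Each $x_i\cdot g$ has variance at least one. The expectation of this bound is thus at most

$$\delta N+384N\lambda^{-1/6}/\delta^2=385N\lambda^{-1/18}\le N\lambda^{-1/40}. \qquad\square$$

Two clusters accomplish more as $\lambda$ grows. The next lemma exploits this by treating the large values of $\lambda$ only rarely.

We state it for both criteria. Say that a closed cluster *settles* the indices that it serves, for criterion (1), or its members, for criterion (2). To *reduce* a set to size $N$ is to choose disjoint closed clusters within it that leave at most $N$ of its indices unsettled. Members are always settled, so further clusters chosen among the unsettled indices are disjoint from the earlier ones.

**Lemma 7:** *Let $\lambda_k=\lambda_0^{(3/2)^k}$. Suppose that for all $k\ge1$ and $N>0$, every $(\lambda_k,N)$-dense set can be reduced to size $N\lambda_k^{-1/40}$ with at most $c_k$ clusters. Let $m\ge2$, and let $k^*$ be the least $k\ge0$ with $\lambda_k\ge m$. Then any set of at most $m$ indices can be settled completely with*

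$$O\Big(\Big(1+\sum_{k=1}^{k^*}\frac{c_k}{\ln\lambda_k}\Big)\ln m\Big)$$

*disjoint closed clusters.*

**Proof:** Put $\ell_k=\frac1{40}\ln\lambda_k-1\ge1$ and define

$$a_0=e^{4\lambda_0},\quad b_0=1,\quad b_k=b_{k-1}+a_{k-1}+c_k,\quad a_k=a_{k-1}+b_k/\ell_k .$$

We claim that for every $\ell>0$, a set $R$ with $|R|\le N$ and $\Lambda(R)\le\lambda_k$ can be reduced to size $Ne^{-\ell}$ with at most $a_k\ell+b_k$ clusters. For $k=0$, apply Lemma 2 repeatedly.

Let $k\ge1$, and suppose first that $\ell\le\ell_k$. Split $R$ by Lemma 3 with $\mu=\lambda_{k-1}=\lambda_k^{2/3}$. The part $R^+$ is $(\lambda_k,N)$-dense, so $c_k$ clusters reduce it to size $Ne^{-\ell-1}$. By induction, $a_{k-1}(\ell+1)+b_{k-1}$ clusters do the same for $R^-$. Thus $a_{k-1}\ell+b_k$ clusters reduce $R$ to size $Ne^{-\ell}$. For general $\ell$, divide $\ell$ into $\lceil\ell/\ell_k\rceil$ equal parts and perform these reductions in succession. This proves the claim.

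Since $b_k\le1+ka_{k-1}+\sum_{j\le k}c_j$, we have

$$a_k\le a_{k-1}\Big(1+\frac k{\ell_k}\Big)+\frac{1+\sum_{j\le k}c_j}{\ell_k}.$$

The $\ell_k$ grow geometrically, so $\prod_k(1+k/\ell_k)$ converges and $a_k=O(1+\sum_{j\le k}c_j/\ell_j)$. Also $b_k\le a_k\ell_k$ and $\ell_{k^*}=O(\ln m)$. Apply the claim with $k=k^*$, $N=m$, and $\ell=\ln2m$. □

By Lemma 6 we may take $c_k=2$ for criterion (1). The sum in Lemma 7 is then bounded, so $O(\ln m)$ disjoint clusters serve all indices. The unused indices form one further cluster. Lemma 1 gives

$$K(m,\varepsilon)\le K(m,0)=O(\ln m).$$

It remains to prove $K(m,\varepsilon)=O(\ln(1/\varepsilon))$ for $0<\varepsilon\le1/2$. If $\rho_M\le\varepsilon$, one cluster suffices by A3, so assume $\rho_M>\varepsilon$. If some cluster has

$$\|s(A)\|\le\varepsilon^2|A|, \tag{7}$$

then the angle between $t_A$ and $t_M$ has tangent at most $\varepsilon^2/\rho_M\le\varepsilon$. Hence $\|t_A-t_M\|\le\varepsilon$, and $A$ together with its complement suffices. We may therefore assume that no cluster satisfies (7).

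Let $R$ be the set of all indices not set aside. Put $\theta=1152\varepsilon^{-4}$ and $W=16\theta\varepsilon^{-4}$. For any portion $u\le R$, independent random rounding gives a subset $A$ of its support with

$$\|s(A)-s(u)\|^2+(|A|-|u|)^2\le2|u|. \tag{8}$$

Suppose that $\|s(u)\|^2\le\theta|u|$. If $|u|\ge W$, then $|A|\ge|u|/2$ and $\|s(A)\|\le2\sqrt{\theta|u|}$, which imply (7). Thus every such $u$ has $|u|<W$.

Lemma 4 now gives $U(R)<W$, a set $F$ omitting fewer than $4W$ indices, and a portion $u$ satisfying (4) with $|u|<W$. Since $\sqrt{2W}=\theta/6$, rounding by (8) gives (5). So at most one closed cluster is needed to serve $F$. By Lemmas 6 and 7, the remaining $O(\varepsilon^{-8})$ indices are served by $O(\ln(1/\varepsilon))$ further clusters. Again the unused indices form one last cluster. This proves the upper bound in Theorem 1a).

### D. Lower Bound

The example is built from the kernel $1/\max\{i,j\}$ associated with Hardy's inequality [7].

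**Theorem 2:** *For every $m$ there are $m$ templates satisfying A1–A3 such that any family of clusters, disjoint or not, that meets (1) with $\varepsilon\le1/(9m)$ has more than $\frac15\ln m$ members.*

**Proof:** For every $i$,

$$\sum_{j\ne i}\frac{j^{-1/2}}{4\max\{i,j\}}<\frac14\Big(\frac{2\sqrt i}{i}+\frac2{\sqrt i}\Big)=i^{-1/2}.$$

Hence the nonnegative matrix with zero diagonal and off-diagonal entries $1/(4\max\{i,j\})$ has spectral radius below one. There are therefore linearly independent unit vectors with

$$x_i\cdot x_j=-\frac1{4\max\{i,j\}}\qquad(i\ne j).$$

In this proof $s(A)$ refers to these vectors. Let $e_0$ be a unit vector orthogonal to them, and put $t_i=(e_0+x_i)/\sqrt2$. Then A1–A3 hold and $\rho_M\ge1/\sqrt2$.

Let $|A|=k$. Each $j\in A$ has fewer than $j$ predecessors in $A$, so $\|s(A)\|^2\ge k/2$. If $x_i\cdot s(A)\le0$, then

$$t_i\cdot t_A=\frac{k+x_i\cdot s(A)}{\sqrt2\sqrt{k^2+\|s(A)\|^2}}\le\frac1{\sqrt2}\Big(1+\frac1{2m}\Big)^{-1/2}\le\frac1{\sqrt2}\Big(1-\frac1{6m}\Big)<\rho_M-\frac1{9m}.$$

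Thus $A$ can meet (1) for $i$ only if $x_i\cdot s(A)>0$. This requires $i\in A$ and $\sum_{j\in A,\,j>i}1/j<4$.

Apply this to the least such $i$. The reciprocals of all indices for which $A$ meets (1) then sum to less than five. Since $\sum_{i\le m}1/i>\ln m$, the theorem follows. □

This gives the lower bound in Theorem 1b). For a), use $\min\{m,\lfloor1/(9\varepsilon)\rfloor\}$ templates. When $\min\{m,1/\varepsilon\}$ is bounded, the trivial bound $K\ge1$ suffices.

## V. Matching Each Template by Its Own Centroid

Under criterion (2) every served index must join the cluster that serves it, and this moves the centroid. We counter the movement by borrowing members from clusters formed earlier. The aim is the following counterpart of Lemma 6.

**Theorem 3:** *For $\lambda\ge\lambda_0$, all but at most $N\lambda^{-1/40}$ indices of a $(\lambda,N)$-dense set can be partitioned into $O(\ln\lambda\,\ln\ln\lambda)$ closed clusters.*

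Given this theorem, Lemma 7 applies with $c_k/\ln\lambda_k=O(k+1)$ and $k^*+1=O(\ln\ln m)$. The upper bound in Theorem 1b) follows.

We work with portions and round only at the end. The constants in this section do not depend on $\lambda_0$.

### A. Peeling

A *cap of height $\delta>0$* of a portion $w$ is its restriction to $\{i:x_i\cdot f\ge\delta\}$, where $f$ is a unit vector. Let $\gamma(w)$ be the maximum of height times mass over all caps, and let

$$\Gamma(w)=\max_{0\le u\le w}\|s(u)\|=\max_{\|f\|=1}\sum_iw_i(x_i\cdot f)_+ .$$

Both functions are monotone and subadditive, and $\gamma(w)\le\Gamma(w)\le\sqrt{\Lambda(w)|w|}$. We need three further estimates.

First, a cap of height $\delta$ has mass at most $\min\{|w|,\Lambda(w)/\delta^2\}$. If its height times mass is at least $\tau$, then

$$\tau/|w|\le\delta\le\Lambda(w)/\tau. \tag{9}$$

Second, suppose that $|w|\le N$, $\Lambda(w)\le\lambda$, and $\gamma(w)\le\tau\le\sqrt{\lambda N}$. Then

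$$\Gamma(w)\le\int_0^\infty\min\{N,\tau/\delta,\lambda/\delta^2\}\,d\delta=\tau\big(2+\ln(\lambda N/\tau^2)\big). \tag{10}$$

Third, if $Y\succeq0$ and $x_i'Yx_i\ge1$ on $w$, then

$$|w|\le45\,\gamma(w)\sqrt{\operatorname{tr}Y}. \tag{11}$$

Indeed, let $g$ be centered Gaussian with covariance $Y$. Each event $x_i\cdot g\ge1$ has probability at least $0.15$, while $\|g\|^2>20\operatorname{tr}Y$ has probability at most $0.05$. So some cap of height at least $(20\operatorname{tr}Y)^{-1/2}$ has mass at least $|w|/10$.

**Definition:** A nonzero portion $w$ is *sound* if $x_i\cdot s(w)\ge0.6\,d(w)$ on $w$. A nonzero portion $Z$ is *regular at level $\theta$* if

$$\tfrac34\theta\le x_i\cdot s(Z)\le\theta\ \text{ on }Z,\qquad\Lambda(Z)\le C_1\theta,\qquad C_1=8\cdot180^2 .$$

A regular portion is sound. For $p>0$, the multiple $pZ$ is regular at level $p\theta$.

**Lemma 8:** *Suppose that $P\ne0$, that $x_i\cdot f\ge\delta>0$ on $P$ for a unit vector $f$, and that $\gamma(P)\le2\delta|P|$. Then there is a portion $Z\le P$, regular at some level $\theta$, with*

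$$|Z|\ge c|P|,\qquad\|s(Z)\|\ge c\,\delta|P|,\qquad\theta/\|s(Z)\|\le C\delta .$$

**Proof:** Put $\theta=\delta^2|P|/8$ and split $P$ by Lemma 3 with $\mu=C_1\theta$. By (11), $|P^+|\le|P|/2$. Apply Lemma 4 to $P^-$. Since $4U(P^-)\le2\theta/\delta^2=|P|/4$, we get $|F|\ge|P|/4$. The resulting portion $Z=u$ is regular at level $\theta$, and

$$\frac9{64}\theta^2|P|\le\sum_iF_i\,(x_i\cdot s(Z))^2\le\mu\|s(Z)\|^2\le C_1\theta^2|Z| .$$

This is the first estimate. The others follow from $\|s(Z)\|\ge\delta|Z|$. □

To *peel* a portion $R$ down to $\tau$, repeat the following while $\gamma(R)>\tau$. Take a cap attaining $\gamma(R)$, and a restriction $P$ of it with at least half its mass. Lemma 8 applies to $P$. Subtract from $R$ either $P$ itself or the regular portion given by that lemma.

**Lemma 9:** *For any $\delta_0,\gamma_0>0$, only $O(1)$ peeling steps have height in $[\delta_0,2\delta_0)$ and $\gamma(R)\in[\gamma_0,2\gamma_0)$.*

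**Proof:** Consider $a$ such steps, with cap directions $f_1,\dots,f_a$. Let $w$ be the sum of the portions that they remove. Then $|w|\ge c\,a\gamma_0/\delta_0$. Also $\gamma(w)\le2\gamma_0$, since $w\le R$ at the first of these steps. Applying (11) with $Y=\delta_0^{-2}\sum_lf_lf_l'$ gives $ca\le90\sqrt a$. □

### B. Hosting

A regular portion can absorb part of an irregular one, provided that the two do not point against each other and that we may reweight the regular one by bounded factors.

**Lemma 10 (Hosting):** *There are absolute constants $\kappa,\eta,\beta>0$ with the following property. Let $Z$ be regular at level $\theta$, and let $H$ be a portion. Put $v=s(Z)$ and $h=s(H)$, and suppose that*

$$\|h\|=\Gamma(H)=\eta\|v\|,\qquad h\cdot v\ge-\beta\|h\|\|v\|,\qquad\theta|H|\le\beta\|h\|\|v\|. \tag{12}$$

*Then there are portions $\tilde Z\le\kappa Z$ and $\tilde H\le H$ such that $\tilde Z+\tilde H$ is sound, $\|s(\tilde Z+\tilde H)\|\ge\|h\|$, and $\|s(\tilde H)\|\ge\beta\|h\|$.*

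**Proof:** Put $\kappa=72C_1$. Define $\psi(r)=0$ for $r\le-1$, $\psi(r)=1$ for $r\ge0$, and $\psi(r)=(1+r)(1-\kappa r)$ in between. Then $\psi$ is continuous, $0\le\psi\le\kappa$, and $\psi(r)\ge1-|r|$.

Let $D(r)=\int_0^r(\psi-1)$. It vanishes for $r\ge0$. It equals $-(\kappa-1)r^2/2+\kappa|r|^3/3\le0$ on $[-1,0]$, and $|r|-1/2-\kappa/6$ for $r\le-1$. Hence

$$-\kappa r^2/2\le D(r)\le3r^2/(2\kappa).$$

With $a=\theta/12$, consider

$$J(y)=a\sum_iZ_iD(x_i\cdot y/a)+\sum_iH_i\big(x_i\cdot(v+y)-\theta\big)_+-\tfrac12\|y\|^2 .$$

The first term lies between $-6\kappa C_1\|y\|^2$ and $\|y\|^2/4$. Therefore $J$ has a maximizer $y$. Let $\tilde Z_i=Z_i\psi(x_i\cdot y/a)$, and let $\tilde H$ be the restriction of $H$ to $\{i:x_i\cdot(v+y)\ge\theta\}$.

Replacing the second term of $J$ by its linear version on $\tilde H$ gives a differentiable minorant which agrees with $J$ at $y$. Its gradient vanishes there, which says that

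$$s(\tilde Z+\tilde H)=v+y .$$

On $\tilde Z$ we have $x_i\cdot y>-a$. Thus $x_i\cdot(v+y)\ge2\theta/3$ on $\tilde Z+\tilde H$.

Next,

$$0\le J(0)\le J(y)\le\|s(\tilde H)\|\,\|v+y\|-\|y\|^2/4. \tag{13}$$

For $\zeta=\|y\|/\|v\|$ this gives $\zeta^2\le4\eta(1+\zeta)$, so $\zeta\le3\sqrt\eta$ when $\eta\le1/16$. By the Cauchy–Schwarz inequality and $\|v\|^2\le\theta|Z|$,

$$|\tilde Z|\ge|Z|-\sqrt{|Z|\Lambda(Z)}\,\|y\|/a\ge\big(1-12\sqrt{C_1}\,\zeta\big)|Z| .$$

Fix $\eta$ small enough that $\zeta\le1/2$, that the last factor is positive, and that

$$d(\tilde Z+\tilde H)\le\frac{\theta(1+\zeta)^2}{1-12\sqrt{C_1}\,\zeta}\le1.1\,\theta .$$

Then $\tilde Z+\tilde H$ is sound, and $\|v+y\|\ge\|v\|/2\ge\|h\|$.

Finally, put $\xi=1/(12\kappa C_1+1)$ and $\beta=\xi\eta/8$. By (12),

$$J(y)\ge J(\xi h)\ge h\cdot v-\theta|H|+\tfrac12\xi\|h\|^2\ge2\beta\|h\|\|v\| .$$

Comparison with (13), using $\|v+y\|\le2\|v\|$, gives $\|s(\tilde H)\|\ge\beta\|h\|$. □

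### C. The Construction and Proof of Theorem 3

Let $B\ne\emptyset$ be $(\lambda,N)$-dense. Put

$$Q=(\ln\lambda)^2,\qquad q=\Big\lfloor\frac{\ln\lambda}{5\ln Q}\Big\rfloor-2,\qquad\sigma_k=Q^{-k}\sqrt{\lambda N}.$$

The construction runs in phases $k=0,\dots,q-1$ and outputs sound portions. Phase $k$ starts with a remainder $R$ satisfying $\Gamma(R)\le\sigma_k$. Initially $R=B$.

The *scale* of a height $\delta$ is $\lfloor\log_Q\delta\rfloor$. We never peel below $\sigma_{q+1}$. By (9), all scales that occur lie in a fixed interval of $O(q)$ integers.

The portions output in Step 1 below are called *reserves*. A reserve $Z$ has the scale of the cap from which it came, and the *direction* $s(Z)/\|s(Z)\|$. It is *available* from the third phase after the one that created it. Multiples of an available reserve may be withdrawn from the output. The symbol $Z$ always denotes the reserve as first created.

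An *$r$-team* is a list of $r$ available reserves whose directions have a sum of squared norm at most $r$. Let $r_0=\lceil\beta^{-2}\rceil$. For $1\le r\le r_0$, let $j_r(k)$ be the minimum, over all $r$-teams in phase $k$, of the largest scale in the team. Set $j_r(k)=\infty$ if there is no $r$-team, and $j_0(k)=-\infty$ for the empty team.

At the start of each phase, fix a minimizing $r$-team for each $r$ for which one exists, and let $V_r$ be the sum of its directions. Thus $V_0=0$. The *rank* of a scale $j$ is the largest $r\le r_0$ with $j_r(k)\le j-2$.

Phase $k$ has three steps. All piles are empty at its start.

**Step 1:** Peel $R$ down to $\sigma_{k+2}$. At each peeling step, let $r$ be the rank of the scale of the cap.

- a) If $r=r_0$, move the cap to the pile $H_{r_0}$.
- b) If $r<r_0$ and at least half the mass of the cap has $x_i\cdot V_r>0$, move that part to the pile $H_r$. This cannot happen for $r=0$.
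- c) Otherwise, apply Lemma 8 to the part with $x_i\cdot V_r\le0$. Subtract the resulting portion from $R$ and output it as a reserve.

**Step 2:** For each $r\ge1$, repeat the following while $\Gamma(H_r)>\sigma_{k+2}$.

- a) Choose $H\le H_r$ with $\|s(H)\|=\Gamma(H_r)$. Choose the reserve $Z$ in the $r$-team whose direction has the largest inner product with $s(H)$.
- b) Define $p$ by $\|s(H)\|=\eta\|s(pZ)\|$. Withdraw $\kappa pZ$ from the reserve, and apply Lemma 10 to $pZ$ and $H$.
- c) Output $\tilde Z+\tilde H$, subtract $\tilde H$ from $H_r$, and add $\kappa pZ-\tilde Z$ to a scrap pile belonging to $Z$.

**Step 3:** Peel each scrap pile down to $\sigma_{k+2}$, subtracting and outputting a regular portion at every step. Then return what is left of all piles to $R$.

The outputs, the piles, and $R$ always sum to $B$. We now verify the construction and count its outputs.

*Lemma 10 applies.* The first condition in (12) holds by the choice of $H$ and $p$.

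For the second, if $r<r_0$ then $s(H)\cdot V_r>0$, so the chosen direction has positive inner product with $s(H)$. If $r=r_0$, averaging over the team shows that this inner product is at least $-\|s(H)\|/\sqrt{r_0}\ge-\beta\|s(H)\|$.

For the third, Lemma 9 shows that Step 1 makes $O(\ln^2Q)$ peeling steps at each scale. Thus $H$ is a sum of $O(q\ln^2Q)$ pieces, each lying in a cap of height at least $Q^{j_r(k)+2}$. Each piece has mass at most $\Gamma(H)Q^{-j_r(k)-2}$. By Lemma 8, the level $\theta$ of $Z$ satisfies $\theta/\|s(Z)\|\le CQ^{j_r(k)+1}$. Hence

$$\frac{p\theta\,|H|}{\|s(H)\|\,\|s(pZ)\|}=O\Big(\frac{q\ln^2Q}{Q}\Big),$$

which is below $\beta$ for $\lambda\ge\lambda_0$.

*Step 2 is short, and the reserves last.* Suppose that $a$ iterations have $\Gamma(H_r)\in[\Gamma_0,2\Gamma_0)$. Each removes a portion with $\|s(\tilde H)\|\ge\beta\Gamma_0$. Averaging over signs gives a signed sum of these vectors with norm at least $\beta\Gamma_0\sqrt a$. Every such signed sum has norm at most $4\Gamma_0$. Thus $a\le16/\beta^2$.

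Since initially $\Gamma(H_r)\le\sigma_k$, Step 2 has $O(\ln Q)$ iterations, and their values of $\|s(H)\|$ sum to $O(\sigma_k)$. The total withdrawn from a reserve $Z$ in phase $k$ is therefore a multiple $p_kZ$ with

$$\|s(p_kZ)\|=O(\sigma_k). \tag{14}$$

A reserve created in phase $k_0$ has $\|s(Z)\|\ge c\sigma_{k_0+2}$, and withdrawals begin in phase $k_0+3$ at the earliest. It loses only a fraction $O(1/Q)<1/2$ in all. What remains is a multiple of $Z$, and so is still regular.

*Step 3 is short, and the invariant holds.* There are at most $r_0^2$ scrap piles. Each is at most $p_kZ$ for its reserve $Z$. By regularity and (14),

$$\Lambda(p_kZ)\,|p_kZ|\le\tfrac43C_1\|s(p_kZ)\|^2=O(\sigma_k^2).$$

During its peeling, $\gamma$ varies by a factor $O(Q^2)$, and by (9) the heights vary by a factor $O(Q^4)$. Lemma 9 bounds the number of outputs by $O(\ln^2Q)$.

The new remainder is a sum of $O(1)$ portions of $B$, each with $\gamma\le\sigma_{k+2}$. By (10), $\Gamma(R)=O(\sigma_{k+2}\ln\lambda)$, which is at most $\sigma_{k+1}$ for $\lambda\ge\lambda_0$.

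*There are few reserves.* Suppose that phase $k$ creates a reserve at scale $j$ and rank $r<r_0$. By the definition of rank, $j\le j_{r+1}(k)+1$. The direction of the new reserve has nonpositive inner product with $V_r$. Appending it to the $r$-team raises the squared norm of the sum by at most one, as in the perceptron convergence argument. In phase $k+3$ this gives an $(r+1)$-team whose largest scale is $j$. Consequently

$$j_{r+1}(k+3)\le j\le j_{r+1}(k)+1, \tag{15}$$

where the definition of $j_{r+1}$ is extended to $k\ge q$.

Inequality (15) remains true if $\infty$ is replaced by the largest possible scale. The function $j_{r+1}$ is then nonincreasing, with values in an interval of length $O(q)$. Summing the lengths of the intervals (15) over $k$ and $r$ shows that only $O(q)$ pairs $(k,j)$ create reserves. Each pair creates $O(\ln^2Q)$ of them.

Including Steps 2 and 3, the total number of outputs is

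$$L=O(q\ln^2Q)=O(\ln\lambda\,\ln\ln\lambda).$$

*Rounding.* Every final output $w$ is sound and has $\|s(w)\|\ge c\sigma_{q+1}$. Since $|w|\le N$,

$$|w|\ge d(w)\ge c\,\sigma_{q+1}^2/N\ge c\,\lambda^{3/5}.$$

Round all the outputs by Lemma 5, and let $A$ be the set obtained from $w$. As $\lambda\to\infty$, the error $\Delta=16L\sqrt\lambda$ is $o(d(w))$ and $|A|=(1+o(1))|w|$, uniformly in $w$. Moreover,

$$\|s(A)\|^2-\|s(w)\|^2=(s(A)-s(w))\cdot(s(A)+s(w))\le\Delta\,(|A|+|w|).$$

Thus $d(A)\le(1+o(1))d(w)$, while $x_i\cdot s(A)\ge(0.6-o(1))d(w)$ on $A$. For $\lambda\ge\lambda_0$, every $A$ is closed.

The final remainder has $\gamma(R)\le\sigma_q\le Q^3\lambda^{-1/5}\sqrt{\lambda N}$. By (11) and the density of $B$,

$$|R|\le45\,Q^3N\lambda^{-1/30}.$$

Rounding leaves at most $|R|+16L^2$ indices unassigned. Finally, $N\ge\lambda^{2/3}$, because $1\le x_i'Yx_i\le\operatorname{tr}Y$ on $B$. So this number is at most $N\lambda^{-1/40}$ for $\lambda\ge\lambda_0$. This completes the proofs of Theorem 3 and Theorem 1. □

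The result has a Euclidean form.

**Corollary:** *Any $m\ge3$ points in a Euclidean unit ball can be partitioned into $O(\ln m)$ clusters so that every point is within distance one of the mean of some cluster. They can also be partitioned into $O(\ln m\,(\ln\ln m)^2)$ clusters so that every point is within distance one of the mean of its own cluster. In dimension $m$, both tasks can require more than $\frac15\ln m$ clusters.*

**Proof:** Center the ball at the origin, and call the points $x_i$. Those of norm below $1/2$ form one cluster. For the others, $A$ serves $i$ exactly when $\|x_i-s(A)/|A|\|\le\|x_i\|$. The upper bounds therefore follow from Lemmas 6 and 7 and Theorem 3.

For the unit vectors in the proof of Theorem 2, being within distance one of the mean of $A$ requires $x_i\cdot s(A)>0$. The counting argument there gives the lower bound. □

## VI. Conclusion

For $m$ unit templates with nonnegative correlations, one maximin template is worth $\Theta(\log m)$ centroid templates in the worst case under the nearest neighbor criterion. Allowing a loss $\varepsilon\le1/2$ in correlation changes the rate to $\Theta(\log\min\{m,1/\varepsilon\})$. The factor of two observed in [2] can thus grow without bound, but only logarithmically, whatever the dimension.

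When every template is compared with the centroid of its own cluster, our bounds differ by a factor of order $(\log\log m)^2$. We do not know whether this factor can be removed. The constants in the upper bounds are far too large for direct use, and we have made no claim about running time. A practical clustering procedure with the same guarantees would be of interest.

## References

[1] N. Alon, M. Krivelevich, and B. Sudakov, "Large nearly regular induced subgraphs," *SIAM J. Discrete Mathematics*, vol. 22, 2008; arXiv:0710.2106.

[2] H.I. Avi-Itzhak, J.A. Van Mieghem, and L. Rub, "Multiple subclass pattern recognition: A maximin correlation approach," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, no. 4, pp. 418-431, 1995.

[3] M. Bădoiu and K.L. Clarkson, "Smaller core-sets for balls," *Proc. ACM-SIAM Symp. Discrete Algorithms*, pp. 801-802, 2003.

[4] Y. Cheng, I. Diakonikolas, and R. Ge, "High-dimensional robust mean estimation in nearly-linear time," *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

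[5] R. Collobert, F. Sinz, J. Weston, and L. Bottou, "Trading convexity for scalability," *Proc. Int'l Conf. Machine Learning*, 2006.

[6] S. Guo, E.X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[7] G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952.

[8] S.R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[9] T. Lee, T. Moon, S.J. Kim, and S. Yoon, "Regularization and kernelization of the maximin correlation approach," *IEEE Access*, vol. 4, 2016; arXiv:1502.06105.

[10] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combinatorics*, vol. 7, pp. 151-160, 1986.
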